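# A Short Proof of the Three-Term Bound on Mean Absolute Error for DNN Based Vector-to-Vector Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** Qi, Du, Siniscalchi, Ma and Lee bound the mean absolute error (MAE) of a deep neural network (DNN) by a sum of approximation, estimation and optimization terms. We prove their bound, with its printed constants, from Hoeffding's inequality, compactness and Taylor's formula. The proof needs no symmetrization, contraction or layer peeling, and it quotes no approximation theorem. As an unconditional statement the bound is false, so we make explicit two provisos on which the original derivation also relies: the sample must be large, and the constrained class must contain the approximating network. Counterexamples show that neither can be dropped. An appendix gives a corrected estimation term for all sample sizes.

## I. Introduction

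Speech enhancement and image de-noising both call for learning a map $f^*:\mathbb R^d\to\mathbb R^q$ from examples. For a sample $S=(\mathbf x_1,\dots,\mathbf x_N)$ drawn i.i.d. from a distribution $\mathcal D$, the expected and empirical MAE of a predictor $f$ are

$$
\mathcal L(f)=\mathbb E\|f(\mathbf x)-f^*(\mathbf x)\|_1,\qquad
\hat{\mathcal L}(f)=\frac1N\sum_{i=1}^N\|f(\mathbf x_i)-f^*(\mathbf x_i)\|_1. \tag{1}
$$

Let $\hat f$ be an empirical risk minimizer (ERM) over a class $\mathbb F$ of norm-constrained DNNs. In the notation of Section III, the main result of Qi et al. [1] asserts that, with probability $\delta$,

$$
\mathcal L(\hat f)\le \inf_{\mathbb F}\mathcal L+2\hat{\mathcal R}_S(\mathbb F)+\epsilon \tag{2}
$$

and

$$
\mathcal L(\hat f)\le \mathcal O\!\left(\frac{q}{(n+k-1)^{r/d}}\right)+\frac{2q\Lambda'\Lambda^{k-1}s}{\sqrt N}+\frac{\mu M^2\beta}{2\gamma}. \tag{3}
$$

The derivation in [1] takes $N$ sufficiently large in order to discard a confidence term. It also tacitly assumes that the network supplied by its approximation theorem belongs to $\mathbb F$. Without these provisos the result is false, and we do not claim it. We prove (2) for all large $N$, with no condition on the architecture. We prove (3) for all large $N$, under conditions that allow us to construct the approximating network inside $\mathbb F$.

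Section II reviews earlier work, and Section III fixes notation. Section IV contains the whole proof. Section V gives the counterexamples, and Section VI concludes.

## II. Related Work and Contribution

The argument in [1] is the only derivation of (2) and (3) that we know. Its estimation step combines symmetrization, concentration of a supremum, a vector form of Talagrand's contraction lemma, and an induction over layers. Its approximation step is imported from [2], [3]. The induction omits a width factor, which Neyshabur, Tomioka and Srebro [4] had shown to be unavoidable under row-wise $L_2$ constraints. Valid layerwise bounds appear in [4], [5], but they do not give the constant in (3). Three-term analyses based on covering the parameter space appear in [6] and in the survey [7].

Our simplification is to avoid bounding the complexity of $\mathbb F$ layer by layer. An ERM lies near a minimizer of $\mathcal L$, and the sampling errors at two nearby parameters almost cancel. The excess MAE is therefore eventually below $c/\sqrt N$ for every $c>0$, which gives both estimation terms at once.

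The ingredients have precedents:

- Koltchinskii [8] observes that excess risk $o_P(N^{-1/2})$ is typical for Donsker classes. We prove the case needed here by Kolmogorov's dyadic chaining.
- The approximation rate for shallow networks with smooth activations is due to Mhaskar [9]. We reach it through exponential sums, an idea of Ritter [10] (see also [11]).
- Carrying the input and a running sum through the layers comes from Hanin [3] and Kidger and Lyons [12].
- The descent estimate is Polyak's; see [13].

The contribution is their combination into a short, complete proof, together with an account of where the statement fails.

## III. Preliminaries

### A. Notations

- $\mathcal D$ is supported on $X=\{\mathbf x:\|\mathbf x\|_2\le s\}$, and $f^*$ has $r\ge1$ continuous derivatives.
- $g_t(z)=t^{-1}\ln(1+e^{tz})$ for $0<t<\infty$, and $g_\infty(z)=\max(z,0)$. The "smooth ReLU" of [1] is defined as $g_\infty$ but used as a smooth function, so we treat both cases.
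- For independent uniform signs $\sigma_i$, we write $\hat{\mathcal R}_S(\mathbb F)=\mathbb E_\sigma\sup_{f\in\mathbb F}\frac1N\sum_i\sigma_i\mathbf 1^Tf(\mathbf x_i)$.
- An *$\epsilon$-minimizer* is any $f\in\mathbb F$ with $\hat{\mathcal L}(f)\le\inf_{\mathbb F}\hat{\mathcal L}+\epsilon$. An ERM is a $0$-minimizer.

### B. The Network Class

**Definition 1.** Fix $t$, $k\ge2$, hidden widths $n_1,\dots,n_{k-1}$, and numbers $\Lambda,\Lambda'>0$ and $b\ge0$. The class $\mathbb F$ consists of the maps

$$
A_k\circ g_t\circ A_{k-1}\circ\cdots\circ g_t\circ A_1,\qquad A_j\mathbf z=\mathbf W_j\mathbf z+\mathbf b_j .
$$

Rows of $\mathbf W_k$ have $L_1$ norm at most $\Lambda'$, all other rows have $L_2$ norm at most $\Lambda$, and biases lie in $[-b,b]$. We write $n=n_{k-1}$ for the top hidden width, which is called $n_k$ in [1].

The case $b=0$ is the class of [1, Theorem 3]. The $P$ parameters range over a compact subset of a cube. After rescaling the cube to $[0,1]^P$, we call this subset $\Theta$. A network is built from sums, products and Lipschitz functions of bounded quantities. Hence, for some $G=G(\mathbb F,s)>0$, the loss $\ell_\theta=\|f_\theta-f^*\|_1$ satisfies

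$$
|\ell_\theta(\mathbf x)-\ell_{\theta'}(\mathbf x)|\le G\|\theta-\theta'\|_\infty\qquad(\theta,\theta'\in[0,1]^P,\ \mathbf x\in X). \tag{4}
$$

In particular, $\mathcal L$ and $\hat{\mathcal L}$ attain their minima on $\mathbb F$.

### C. Hoeffding's Inequality

If $Y_1,\dots,Y_N$ are i.i.d. in $[-a,a]$, then for $u>0$ we have [14]

$$
\mathrm P\Big(\mathbb EY_1-\frac1N\sum_iY_i>\frac{au}{\sqrt N}\Big)\le e^{-u^2/2}. \tag{5}
$$

### D. Optimization Assumptions

As in [1], the weights are updated by $\mathbf w_{\tau+1}=\mathbf w_\tau-\mu\nabla_\tau$, where $\nabla_\tau=\nabla\hat{\mathcal L}(\mathbf w_\tau)$. Put $\Delta_\tau=\hat{\mathcal L}(\mathbf w_\tau)-\inf_{\mathbb F}\hat{\mathcal L}$. Statements about the iterates assume that they stay in $\mathbb F$ and that, for positive $\mu,\beta,\gamma,M$,

$$
\Delta_{\tau+1}\le\Delta_\tau-\mu\Big(1-\frac{\mu\beta}2\Big)\|\nabla_\tau\|_2^2,\qquad
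\gamma\Delta_\tau\le\|\nabla_\tau\|_2^2\le M^2. \tag{6}
$$

These are the $\beta$-smoothness, Polyak–Łojasiewicz and bounded-gradient hypotheses of [1], required only along the trajectory.

## IV. Proof of the Upper Bound on MAE

### A. Decomposing the MAE

Let $Z=\mathcal L-\hat{\mathcal L}$.

**Theorem 1.** *If $f$ is an $\epsilon$-minimizer and $f^\circ$ is any minimizer of $\mathcal L$ on $\mathbb F$, then*

$$
\mathcal L(f)\le\underbrace{\inf_{\mathbb F}\mathcal L}_{\text{approximation}}+\underbrace{Z(f)-Z(f^\circ)}_{\text{estimation}}+\underbrace{\epsilon}_{\text{optimization}}. \tag{7}
$$

*Proof.* This is $\hat{\mathcal L}(f)\le\hat{\mathcal L}(f^\circ)+\epsilon$, rearranged. ∎

Bounding the middle term by $2\sup|Z|$ gives the decomposition in [1]. We keep it as a difference.

### B. Bounding the Approximation Error

**Theorem 2.** *Assume one of the following:*

1. *$t<\infty$ and $k=2$;*
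2. *$t<\infty$, $k\ge3$, $n\ge q$, and $n_1,\dots,n_{k-2}\ge d+q+1$;*
3. *$t=\infty$, $k\ge3$, $n_2,\dots,n_{k-1}\ge q$, and $n_1$ is sufficiently large.*

*Then, for every $\Lambda>0$ and all sufficiently large $\Lambda'$ and $b$,*

$$
\inf_{\mathbb F}\mathcal L\le\frac{Cq}{(n+k-1)^{r/d}}. \tag{8}
$$

*The constant $C$ depends only on $d,r,s$ and a bound on the $C^r$ norms of the coordinates of $f^*$ on $[-s,s]^d$.*

*Proof.* Let $m=\lfloor(n+k-1)^{1/d}\rfloor$, so that $m\ge\frac12(n+k-1)^{1/d}$.

*Polynomials.* We recall a standard proof of Jackson's estimate. Take a real Schwartz function $\varphi$ whose Fourier transform is even in each variable, is supported in $(-1,1)^d$, and equals $1$ near $0$. Put

$$
H(\mathbf u)=f^*(s\cos u_1,\dots,s\cos u_d),\qquad H_m(\mathbf u)=\int H(\mathbf u-\mathbf v/m)\varphi(\mathbf v)\,d\mathbf v .
$$

Then $H_m$ is a cosine polynomial of degree less than $m$ in each variable. It is therefore a polynomial $p$ of the same degrees in $x_i=s\cos u_i$. Since $\int\varphi=1$ and all higher moments of $\varphi$ vanish, Taylor's formula bounds each coordinate of $p-f^*$ by $C_0m^{-r}$ on $X$, for some $C_0>0$. It now suffices to approximate $p$ arbitrarily well by networks, which gives (8) with $C=2^{r+1}C_0$.

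*Exponentials.* Substitute $(e^{\eta x_i}-1)/\eta$ for each $x_i$ in $p$. The result tends to $p$ uniformly on $X$ as $\eta\to0$, and it has the form

$$
\sum_{\alpha\in\{0,\dots,m-1\}^d}\mathbf c_\alpha e^{\eta\alpha^T\mathbf x},\qquad \mathbf c_\alpha\in\mathbb R^q. \tag{9}
$$

At most $n+k-2$ of these terms are nonconstant. For $t<\infty$, the two tails of $g_t$ supply the exponential and the identity. Indeed, locally uniformly as $a\to\infty$,

$$
te^a\,g_t\big((z-a)/t\big)\to e^z,\qquad g_t(z+a)-a\to z. \tag{10}
$$

*The network.* Let $t<\infty$ and $\lambda=\Lambda/2$, and allow linear units for the moment. With $\kappa>0$ to be chosen, assign the hidden units as follows.

- In each layer $j\le k-2$, there are $d$ linear units holding $\lambda^j\mathbf x$.
- In each hidden layer $j\ge2$, there are $q$ linear units holding $\kappa\lambda^j$ times the sum of the terms of (9) produced in earlier layers.
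- Each remaining unit can compute one function $g_t((\eta\alpha^T\mathbf x-a)/t)$. By (10), it approximately produces one term of (9), up to a coefficient.

The number of remaining units is $n$ if $k=2$, and at least $(q+1)+(k-3)+(n-q)$ otherwise. Both counts equal $n+k-2$. Unused units get zero weights. The output layer rescales the running sum and adds $\mathbf c_0$ and the terms from the top hidden layer.

Choose the constants in the following order.

- Take $\eta$ so small that (9) is accurate and the rows $\eta\alpha^T/(t\lambda^{j-1})$ of the exponential units have norm at most $\Lambda$.
- Take $a$ so large that the exponentials are accurate.
- Take $\kappa$ so small that the rows of the summing units have norm at most $\Lambda$. This is possible because each has at most one entry $\lambda$, and its other entries are $\mathcal O(\kappa)$.
- Replace each linear unit $z$ by $g_t(z+a')-a'$ with $a'$ large. This changes only biases.

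The resulting network lies in $\mathbb F$ as soon as $\Lambda'$ and $b$ exceed its output row norms and the magnitudes of its biases.

For $t=\infty$, approximate each exponential by a piecewise linear function of $\alpha^T\mathbf x$. Such a function is a combination of ReLU units, whose rows can be scaled to norm at most $\Lambda$. Put all these units in the first layer, and keep only the summing units above it. ∎

The existence statement in [1, Theorem 2] has at least two hidden layers and allows the lower widths to be any numbers from $d+2$ upward. It therefore permits our choices of lower widths. For $q=1$, our width $d+q+1$ is exactly $d+2$.

### C. Bounding the Estimation Error

For $0<\delta<1$, set $\rho=\sqrt{4P+2\ln\frac2{1-\delta}}$ and $K=8G\rho$.

**Theorem 3.** *For each $N$ there is an event of probability at least $\delta$ on which the following hold.*

*(a) Every $\epsilon$-minimizer satisfies $\mathcal L(f)\le\inf_{\mathbb F}\mathcal L+K/\sqrt N+\epsilon$.*

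*(b) If $c>0$ and $N\ge N_0(c,\delta,\mathbb F,\mathcal D,f^*)$, every ERM satisfies $\mathcal L(\hat f)\le\inf_{\mathbb F}\mathcal L+c/\sqrt N$.*

*Proof.* A *link of level* $j\ge0$ is an ordered pair of points of $2^{-j}\mathbb Z^P\cap[0,1]^P$ at $L_\infty$ distance at most $2^{-j}$. There are at most $3^P(2^j+1)^P\le e^{2P(j+1)}$ such links. By (4) and (5), the increment of $Z$ along a given one exceeds $G\rho(j+1)2^{-j}/\sqrt N$ with probability at most $e^{-(j+1)\rho^2/2}$. The probability that this happens for any link of any level is at most

$$
\sum_{j\ge0}\Big(\frac{1-\delta}2\Big)^{j+1}\le1-\delta .
$$

We work on the complementary event.

Suppose $\|\theta-\theta'\|_\infty\le2^{-J}$, and let $\theta_j,\theta'_j$ be these points rounded down to the grid of level $j$. Then $(\theta_J,\theta'_J)$ is a link of level $J$. For $j>J$, both $(\theta_{j-1},\theta_j)$ and $(\theta'_{j-1},\theta'_j)$ are links of level $j$. Since $Z$ is continuous, telescoping gives

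$$
|Z(f_\theta)-Z(f_{\theta'})|\le\frac{2G\rho}{\sqrt N}\sum_{j\ge J}\frac{j+1}{2^j}=\frac{J+2}{2^{J+1}}\cdot\frac K{\sqrt N}. \tag{11}
$$

Part (a) follows from (7) and (11) with $J=0$.

For (b), choose $J$ with $K(J+2)2^{-J-1}\le c$. By compactness there is $\xi>0$ such that every $\theta\in\Theta$ with $\mathcal L(f_\theta)\le\inf_{\mathbb F}\mathcal L+\xi$ lies within $2^{-J}$ of a minimizer of $\mathcal L$ on $\Theta$. If $N\ge(K/\xi)^2$, part (a) shows that this applies to every ERM. Use that nearby minimizer as $f^\circ$ in (7), and apply (11). ∎

### D. Bounding the Optimization Error

**Theorem 4.** *Under (6), we have $\Delta_T\le\mu M^2\beta/(2\gamma)$ for all $T\ge T_0(\mu,\beta,\gamma)$.*

*Proof.* By (6), $\Delta_\tau\le M^2/\gamma$ for every $\tau$. This settles the case $\mu\beta\ge2$. Otherwise $\omega=\gamma\mu(1-\mu\beta/2)$ is positive, and $\Delta_{\tau+1}\le(1-\omega)\Delta_\tau\le e^{-\omega}\Delta_\tau$. Hence $\Delta_T\le e^{-\omega T}M^2/\gamma$, and we may take $T_0=\omega^{-1}\ln\frac2{\mu\beta}$. ∎

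### E. The Aggregated Bound

**Theorem 5.** *Fix $\mathbb F$, $\mathcal D$, $f^*$ and $0<\delta<1$. For every sufficiently large $N$, the following hold with probability at least $\delta$.*

*(i) Every ERM satisfies*

$$
\mathcal L(\hat f)\le\inf_{\mathbb F}\mathcal L+\min\Big\{2\hat{\mathcal R}_S(\mathbb F),\ \frac{2q\Lambda'\Lambda^{k-1}s}{\sqrt N}\Big\}. \tag{12}
$$

*In particular, (2) holds for every $\epsilon\ge0$.*

*(ii) If $\mathbb F$ is as in Theorem 2, then (3) holds for every ERM, and also for every iterate covered by Theorem 4.*

*Proof.* We apply Theorem 3 with confidence $(1+\delta)/2$. If every $f\in\mathbb F$ vanishes $\mathcal D$-almost surely, then $\mathcal L$ is constant on $\mathbb F$ and (12) is trivial. Otherwise, by zeroing all outputs but one, we find $f\in\mathbb F$ such that $h=\mathbf 1^Tf$ has $v=\mathbb Eh^2>0$.

Put $Y=\sum_i\sigma_ih(\mathbf x_i)$. Hölder's inequality and $\mathbb E_\sigma Y^4\le3(\mathbb E_\sigma Y^2)^2$ give $\mathbb E_\sigma|Y|\ge(\mathbb E_\sigma Y^2/3)^{1/2}$. Since $\pm f\in\mathbb F$,

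$$
\hat{\mathcal R}_S(\mathbb F)\ge\frac{\mathbb E_\sigma|Y|}N\ge\frac1N\Big(\frac13\sum_ih(\mathbf x_i)^2\Big)^{1/2}.
$$

By the law of large numbers, $2\hat{\mathcal R}_S(\mathbb F)\ge\sqrt{v/N}$ with probability at least $(1+\delta)/2$ for large $N$. Theorem 3(b) with $c=\min\{\sqrt v,\,2q\Lambda'\Lambda^{k-1}s\}$ now gives (12).

For an ERM, (3) follows from (8) and (12). For an iterate, Theorems 2, 3(a) and 4 give

$$
\mathcal L(\mathbf w_T)\le\frac{Cq}{(n+k-1)^{r/d}}+\frac K{\sqrt N}+\frac{\mu M^2\beta}{2\gamma}. \tag{13}
$$

Once $N\ge(K/q)^2(n+k-1)^{2r/d}$, this implies (3) with constant $C+1$ in the first term. ∎

**Remark 1.** Inequality (13) holds for every $N$. It does not use the assumption in [1] that the empirical and expected optimization errors are approximately equal.

**Remark 2.** The threshold on $N$ depends on the network, and in (12) also on $\mathcal D$ and $f^*$. Theorem 5 thus gives no guarantee in the over-parametrized regime, which [1] invokes to motivate (6). The next section shows that (3) can fail there.

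## V. Limits of the MAE Upper Bound

### A. Sample Size

**Proposition 1.** *Let $t=\infty$, $b=0$, $k\ge3$ and $q=s=\Lambda=\Lambda'=1$. Given $N$, let $d=2N$ and $f^*=0$, and let $\mathcal D$ be uniform on the standard basis of $\mathbb R^d$. Then $\inf_{\mathbb F}\mathcal L=0$, but every sample admits an ERM with*

$$
\mathcal L(\hat f)\ge\sqrt{\frac{n_1\cdots n_{k-2}}{8N}}.
$$

*Proof.* We duplicate units, as in [4]. Let $u_i=-d^{-1/2}$ if the $i$th basis vector occurs in $S$, and $u_i=d^{-1/2}$ otherwise. Let every row of $\mathbf W_1$ be $\mathbf u^T$. For $2\le j<k$, let every entry of $\mathbf W_j$ be $n_{j-1}^{-1/2}$, and let $\mathbf W_k=(1,0,\dots,0)$. This network computes $\sqrt{n_1\cdots n_{k-2}}\,g_\infty(\mathbf u^T\mathbf x)$. It vanishes on $S$, and at least half of the basis vectors lie outside $S$. ∎

The empirical loss vanishes near these weights. Gradient descent started there therefore satisfies (6) with $M$ arbitrarily small. Take all widths at least $\max(d+2,72)$ and let $n\to\infty$. The left side of (3) stays at least $3/\sqrt N$, while the right side can be brought arbitrarily close to $2/\sqrt N$. Every constraint listed in [1] holds, including over-parametrization. Since $N$ was arbitrary, no threshold independent of the network can work.

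The intermediate claim $\hat{\mathcal R}_S(\mathbb F)\le q\Lambda'\Lambda^{k-1}s/\sqrt N$ of [1] fails for the same class. On a sample of $N$ distinct basis vectors, the choice $\mathbf u=N^{-1/2}\sum_i\sigma_i\mathbf x_i$ gives $\hat{\mathcal R}_S(\mathbb F)\ge\sqrt{n_1\cdots n_{k-2}/(4N)}$.

Inequality (2) also needs large $N$. Keep $f^*=0$, and let $\mathcal D$ be uniform on $\mathbf 0$ and one basis vector. With probability $2^{-N}$ all samples equal $\mathbf 0$. In that event every network is an ERM and $\hat{\mathcal R}_S(\mathbb F)=0$, so (2) fails for small $\epsilon$.

### B. Architecture and Constraints

The rate (8) fails in each of the following situations.

- *No biases.* If $t=\infty$ and $b=0$, every network vanishes at $\mathbf 0$. Take $f^*=\mathbf 1$ and let $\mathcal D$ be concentrated at $\mathbf 0$.
- *Fixed $\Lambda'$.* If $k=2$ and $d=q=1$, every network is $\Lambda\Lambda'$-Lipschitz. For $f^*(x)=2\Lambda\Lambda'x$ and $\mathcal D$ uniform on $\{\pm s\}$, the MAE is at least $\Lambda\Lambda's$ for all $n$.
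- *Top width $n<q$.* The outputs of each network lie in an affine hyperplane. If $f^*$ maps $q+1$ equally likely points to the vertices of a nondegenerate simplex, the MAE has a positive lower bound independent of $k$.
- *Exact ReLU with fixed lower widths.* If $t=\infty$, $d=q=1$ and only $n$ grows, a network has $\mathcal O(n)$ affine pieces. For $f^*(x)=x^2$ and uniform $\mathcal D$, the MAE is at least of order $n^{-2}$. This contradicts (8) for $r\ge3$.

We do not claim that the width $d+q+1$ in Theorem 2 is minimal.

## VI. Conclusion

For large samples, the estimation terms of [1] follow from a union bound and compactness. The approximation term comes from the two tails of the smooth ReLU, and the optimization term from a two-case estimate. The printed constants survive under the provisos of Theorem 5. For arbitrary sample sizes a width factor is unavoidable, and the Appendix supplies it.

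## Appendix: A Bound for Every Sample Size

This result is not used above. Its proof adapts the method of Golowich, Rakhlin and Shamir [5].

**Proposition 2.** *Let $t=\infty$, $b=0$ and $B=\Lambda'\Lambda^{k-1}s\sqrt{n_1\cdots n_{k-2}}$. For every $N$, with probability at least $\delta$, all $\epsilon$-minimizers satisfy*

$$
\mathcal L(f)\le\inf_{\mathbb F}\mathcal L+4qB\sqrt{\frac2N\ln\frac{2^k}{1-\delta}}+\epsilon .
$$

*Proof.* We use the contraction inequality [15, Eq. (4.20)]. Let $U\subset\mathbb R^N$ be bounded with $\mathbf 0\in U$, let $a>0$, and let $\phi_i$ be $1$-Lipschitz with $\phi_i(0)=0$. Then

$$
\mathbb E\exp\Big(a\sup_{\mathbf z\in U}\sum_i\sigma_i\phi_i(z_i)\Big)\le\mathbb E\exp\Big(a\sup_{\mathbf z\in U}\sum_i\sigma_iz_i\Big).
$$

Fix a minimizer $f^\circ$ of $\mathcal L$, and put $V=N\sup_f(Z(f)-Z(f^\circ))$. Let $Q_j$ be the supremum of $\sum_i\sigma_iz(\mathbf x_i)$ over all possible pre-activations $z$ of a unit in layer $j$, where layer $k$ is the output. For each output coordinate $l$, put

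$$
Y_l=\sup_f\sum_i\sigma_i\big(|f_l-f_l^*|-|f_l^\circ-f_l^*|\big)(\mathbf x_i).
$$

For $\lambda>0$, symmetrization, convexity and contraction give, in turn,

$$
\mathbb Ee^{\lambda V}\le\mathbb Ee^{2\lambda\sum_lY_l}\le\frac1q\sum_l\mathbb Ee^{2q\lambda Y_l}\le\mathbb Ee^{4q\lambda Q_k}.
$$

The last step takes $z_i=(f_l-f_l^\circ)(\mathbf x_i)$ and uses $-f^\circ\in\mathbb F$.

Rows of $\mathbf W_{j+1}$ have $L_1$ norm at most $c_j$, where $c_j=\Lambda\sqrt{n_j}$ for $j\le k-2$ and $c_{k-1}=\Lambda'$. Thus $Q_{j+1}\le c_j\sup_z|\sum_i\sigma_ig_\infty(z(\mathbf x_i))|$, with $z$ ranging over the pre-activations of layer $j$. The bound $e^{|y|}\le e^y+e^{-y}$, symmetry of the signs and contraction yield $\mathbb Ee^{aQ_{j+1}}\le2\,\mathbb Ee^{ac_jQ_j}$. Since $Q_1=\Lambda\|\sum_i\sigma_i\mathbf x_i\|_2$,

$$
\mathbb Ee^{\lambda V}\le2^k\,\mathbb E\cosh\Big(\frac{4q\lambda B}s\Big\|\sum_i\sigma_i\mathbf x_i\Big\|_2\Big)\le2^k\cosh^N(4q\lambda B)\le2^ke^{8q^2\lambda^2B^2N}.
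$$

The middle step iterates $\mathbb E_\sigma\cosh\|\mathbf y+\sigma\mathbf x\|_2\le\cosh\|\mathbf y\|_2\cosh\|\mathbf x\|_2$, which holds because $v\mapsto\cosh\sqrt v$ is convex (cf. [16]). Markov's inequality now gives $\mathrm P(V>N\nu)\le2^k\exp(-N\nu^2/(32q^2B^2))$, and (7) completes the proof. ∎

By Proposition 1, this bound is sharp for $q=1$ and $k\ge3$, up to a factor $\mathcal O\big(\sqrt{k+\ln(1/(1-\delta))}\big)$.
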